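# Vanishing co-states and lower bounds for optimal control of the anisotropic Barenblatt equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the planar Barenblatt equation $\varphi'=\nabla\cdot(K\nabla\varphi+L\nabla\varphi')$ with Dirichlet data and constant positive definite matrices. If $K$ and $L$ are proportional, it is approximately controllable from every nonempty open set. We prove that this fails for every non-proportional pair, on an open dense set of smooth strictly convex domains. Given finitely many sufficiently small wells in general position, we construct smooth nonzero co-states that vanish on the wells for all time. They give lower bounds on the final state that are independent of the size of the controls and survive finitely many loads.

On parallelograms whose diagonals follow the principal axes we find a sharp criterion in the energy norm. Every neighbourhood of a compact connected set gives approximate controllability if and only if the set joins two opposite sides.

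## 1 Introduction

We examine how much the Hamiltonian equations can say about optimal controls for a Barenblatt system [2]. Belbas [1] derives these equations for a wide class of loaded integro-PDEs, announces an extremality principle, and proposes the flux law $\mathbf J=-K\nabla\varphi-L\nabla\varphi'$, with matrix conductivities, for groundwater and forest fire models. To pass from such conditions to a control law, one must know that the co-state does not vanish where the control acts. We show that this step can fail for a linear equation with constant coefficients, arbitrarily close to the classical one.

Optimal control with two different elliptic operators goes back to White [3]. For pseudoparabolic and Benjamin–Bona–Mahony equations with a fixed control region, the known picture is that exact or null controllability fails [4, 6, 7], while approximate controllability holds [4, 5, 6]. Zhang and Zuazua [5] note an exception, in which the potentials vanish on an open set. We know of no earlier failure of approximate controllability for the Barenblatt equation with constant coefficients on a bounded domain.

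The mechanism comes from the theory of internal waves. If $K$ and $L$ are not proportional, the equation for a mode is hyperbolic over an interval of decay rates. Its characteristics form John's billiard [8], which can focus on closed paths or corners [9–12]. Beams along this billiard, and their superpositions, are classical for the massless wave equation [9, 11]. The dynamical facts in Section 4.1 are essentially those used by Dyatlov, Wang and Zworski [12]. In our problem the term $\varphi'$ adds a mass, so a beam leaks into the rest of the domain. The main work is to cancel this leakage exactly on the wells, smoothly in the decay rate. For corners we use approximate eigenfunctions, in the spirit of Kiselev and Last [13].

## 2 The controlled Barenblatt system

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with boundary $\Gamma$, and let $K,L$ be constant symmetric positive definite matrices. A dash on $\varphi$ or $\psi$ is a time derivative. The state equation is
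$$\varphi'=\nabla\cdot(K\nabla\varphi+L\nabla\varphi')+u+\sum_{j=1}^J d_j(t)\beta_j(x),\qquad \varphi|_\Gamma=w,\qquad \varphi(0)=\varphi_0. \tag{1}$$
Here $u,w$ are controls and $\beta_j\in C^\infty(\bar\Omega)$. The amplitudes $d_j\in L^2(0,T)$ are arbitrary. They may be further controls, or nonlinear loads with memory.

Put $\mathcal M=1-\nabla\cdot L\nabla$ and $\mathcal K=-\nabla\cdot K\nabla$. The energy space is $\mathcal H=H^1_0(\Omega)$, with
$$(f,g)=\int_\Omega (fg+L\nabla f\cdot\nabla g)\,dx,\qquad \|f\|^2=(f,f).$$
The operator $\mathcal B=\mathcal M^{-1}\mathcal K$ is bounded and self-adjoint on $\mathcal H$.

After a linear change of variables, $L=\operatorname{diag}(l_1,l_2)$ and $K=\operatorname{diag}(r_1l_1,r_2l_2)$. The matrices are non-proportional when $r_1\ne r_2$. We then call these coordinate axes the *principal axes*, and measure slopes with respect to them.

An *oval* is a convex domain whose boundary is smooth and has positive curvature. It is *exceptional* if, for some $c>0$, all but finitely many points of $\Gamma$ are vertices of inscribed parallelograms with sides of slopes $\pm c$. This property depends on $K,L$ only through the principal axes.

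## 3 Hamiltonian, vanishing co-states, and lower bounds

First take $w=0$, $J=0$, and $u\in L^2((0,T)\times\omega)$, where $\omega\subset\Omega$ is open and nonempty. For the cost $\frac12\|\varphi(T)\|^2$, the Hamiltonian is
$$H=-(\psi,\mathcal B\varphi)+\int_\omega\psi u\,dx .$$
The co-state satisfies $\psi(T)=\varphi(T)$ and
$$\mathcal M\psi'=\mathcal K\psi,\qquad \psi|_\Gamma=0. \tag{2}$$
If $\psi$ vanishes on $\omega$, extremality of $H$ imposes no condition on $u$. Solutions of (2) are analytic in time, so the data of these co-states form the space
$$\mathcal N=\{f\in\mathcal H:\ \mathcal B^nf=0\text{ on }\omega\text{ for all }n\ge0\}.$$
It is closed and invariant under all bounded Borel functions of $\mathcal B$. By Duhamel's formula it is the orthogonal complement of the states reachable from zero. If $\Pi$ is the orthogonal projection on $\mathcal N$, then
$$\inf_u\|\varphi(T)\|=\|e^{-T\mathcal B}\Pi\varphi_0\|\ \ge\ e^{-T\max(r_1,r_2)}\|\Pi\varphi_0\|. \tag{3}$$
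Approximate controllability in $\mathcal H$ is equivalent to $\mathcal N=\{0\}$.

If $K=rL$, then $\mathcal B=r(1-\mathcal M^{-1})$. Its eigenspaces span $\mathcal H$ and consist of real-analytic functions, so $\mathcal N=\{0\}$ for every $\omega$.

**Theorem 1.** *Let $K,L$ be non-proportional. The non-exceptional ovals form an open dense set of ovals in the $C^\infty$ topology. Let $\Omega$ be one of them, and let $N_1,N_2\ge0$. Almost every configuration of $N_1$ points of $\Omega$ and $N_2$ points of $\Gamma$ has an open neighbourhood $O\subset\mathbb R^2$ with the following properties.*

*(a) For any $\beta_1,\dots,\beta_J\in C^\infty(\bar\Omega)$ there is an infinite-dimensional space of solutions $\psi\in C^\infty(\mathbb R\times\bar\Omega)$ of (2) such that, for all $t$ and $j$,*
$$\psi(t)=0\ \text{ on }O\cap\Omega,\qquad \int_\Omega\beta_j\psi(t)\,dx=0 .$$

*(b) Let $\psi\neq0$ be such a solution and let $T>0$. Every solution $\varphi\in H^1(0,T;H^1(\Omega))$ of (1), with $u\in L^2$ and with $u,w$ vanishing outside $O$, satisfies*
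$$\|\varphi(T)\|_{L^1(\Omega)}\ \ge\ \frac{\left|\int_\Omega\varphi_0\,\mathcal M\psi(0)\,dx\right|}{\|\mathcal M\psi(T)\|_{L^\infty(\Omega)}}. \tag{4}$$

Thus the optimal residual is positive, even in $L^1$ and with unlimited controls, for every $\varphi_0$ outside a closed subspace of infinite codimension. This includes some nonnegative $\varphi_0\in C_c^\infty(\Omega)$.

In the next result the control region need not be small.

**Theorem 2.** *Let $K,L$ be non-proportional, and let $\Omega$ be a parallelogram whose diagonals are parallel to the principal axes. Sides are understood to be closed.*

*(a) If $\bar\omega$ misses two adjacent sides, then $\dim\mathcal N=\infty$. In particular, this holds for every $\omega\Subset\Omega$.*

*(b) Let $\Lambda\subset\bar\Omega$ be compact and connected. Approximate controllability in $\mathcal H$ holds from $\omega=O\cap\Omega$ for every open $O\supset\Lambda$ if and only if $\Lambda$ meets two opposite sides.*

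An example is $\varphi'=\Delta\varphi+2\varepsilon\,\partial_1\partial_2\varphi+\Delta\varphi'+u$ on the unit square, for any $0<|\varepsilon|<1$.

## 4 Proofs

The function $e^{\lambda t}\phi(x)$ solves the differential equation in (2) when
$$P_\lambda\phi:=\nabla\cdot((K-\lambda L)\nabla\phi)+\lambda\phi=0 .$$
For $\lambda$ strictly between $r_1$ and $r_2$, put
$$c=\Big(\frac{l_2(r_2-\lambda)}{l_1(\lambda-r_1)}\Big)^{1/2},\qquad m=\frac{\lambda}{4c^2l_1(\lambda-r_1)} .$$
The map $\lambda\mapsto c$ is a diffeomorphism onto $(0,\infty)$, and we use either parameter. Let $y$ and $z$ be $x_2+cx_1$ and $x_2-cx_1$, each minus its minimum on $\bar\Omega$. The equation becomes
$$\phi_{yz}+m\phi=0. \tag{5}$$
Sections 4.1–4.4 prove Theorem 1, and Sections 4.5–4.7 prove Theorem 2.

### 4.1 The billiard

Let $\Omega$ be an oval, and identify $\Gamma$ with $\mathbb R/\mathbb Z$ counterclockwise. The angle, modulo $\pi$, of the chord through $p,q\in\Gamma$ extends smoothly to $p=q$ and has positive derivative in each variable. Hence the involution $\gamma^\theta$ that exchanges the ends of chords of angle $\theta$ is smooth in $(\theta,p)$. It satisfies $\partial_\theta\gamma^\theta>0$ and $\partial_p\gamma^\theta<0$.

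For $c=\tan\theta$, put $\gamma_+=\gamma^{-\theta}$, $\gamma_-=\gamma^\theta$ and $b=\gamma_-\gamma_+$. Then $\gamma_+$ preserves $y$, $\gamma_-$ preserves $z$, and $\partial_cb>0$. As $c$ goes from $0$ to $\infty$, a lift of $b$ goes from $p\mapsto p$ to $p\mapsto p+1$. So for each $p$ there is exactly one $c=\kappa(p)$ with $b^2p=p$. The function $\kappa$ is smooth, and $\Omega$ is exceptional exactly when $\kappa$ is constant.

Since $\kappa$ depends continuously on $\Gamma$, non-exceptional ovals form an open set. If $\kappa\equiv c_0$, choose an inscribed parallelogram with slopes $\pm c_0$ and push $\Gamma$ slightly outward near one vertex. Other parallelograms survive, so $\kappa$ still takes the value $c_0$. It no longer does so at the opposite vertex. This proves density.

Now let $\kappa$ be nonconstant. By Sard's theorem its range contains a regular value $c_0$. Let $I$ be a small interval about $c_0$. For $c\in I$, the fixed points of $b^2$ form a finite nonempty set $\Sigma_c=\kappa^{-1}(c)$, whose points $e(c)$ move smoothly. At these points
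$$\partial_pb^2-1=-\partial_cb^2\,\partial_p\kappa\ne0,\qquad de/dc=1/\partial_p\kappa .$$
So they are hyperbolic, and attracting and repelling points move in opposite senses. Since $\gamma_\pm b^2\gamma_\pm=b^{-2}$, each involution exchanges the two kinds. In particular, neither involution fixes a point of $\Sigma_c$.

Put $\sigma(c,x)=y(x)-y(e(c))$, which vanishes on the chord from $e$ to $\gamma_+e$. We claim that
$$\partial_c\sigma\neq0\quad\text{on this closed chord.} \tag{6}$$
At either end, $\partial_c\sigma$ is minus the derivative of $y$ along $\Gamma$ times the velocity of that end. Both factors are nonzero and have opposite signs at the two ends. Thus $\partial_c\sigma$ has the same sign at both ends, and it is affine in $x$. This proves (6). The same holds for $z$.

### 4.2 Removing the parameter from the billiard

Let $\mathcal G$ be the infinite dihedral group generated by $\gamma_\pm$. The subgroup generated by $b^2$ has finite index and acts as a translation group on each component of $X_c=\Gamma\setminus\Sigma_c$. Hence $\mathcal G$ acts properly and cocompactly on $X_c$.

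On $\{(c,p):c\in I,\ p\in X_c\}$ choose a smooth $\chi\ge0$, with support proper over $I$, such that $\sum_{\gamma\in\mathcal G}\chi\circ\gamma=1$. The vector field $\sum_\gamma\gamma_*(\chi\partial_c)$ is invariant and has $c$-component $1$. By cocompactness its flow exists over $I$. It gives a smooth family of equivariant diffeomorphisms
$$\pi_c:X\to X_c,\qquad X:=X_{c_0}.$$
We identify $X_c$ with $X$ in this way. The group action is now independent of $c$, while the functions $y,z$ on $X$ depend on $c$.

Give $X$ an invariant metric. Each component is a line, with arclength $s$, on which $b^2$ is a translation. Consider an end $s\to+\infty$, with limit $e(c)$. Near $e(c)$ there is a coordinate $\xi$, jointly smooth in $c$, in which $b^2$ is linear [14]. Indeed, at an attracting point with multiplier $\mu$ one may take
$$\xi(p)=(p-e)\prod_{n\ge0}\frac{b^{2n+2}p-e}{\mu\,(b^{2n}p-e)} ,$$
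since all $(c,p)$-derivatives of $b^{2n}p-e$ decay geometrically. At a repelling point use $b^{-2}$.

Equivariance gives
$$\log|\xi(\pi_cs)|=-\nu(c)s+\varpi(c,s),$$
where $\nu>0$, $\varpi$ is smooth and periodic in $s$, and $\partial_s\varpi<\nu$. After shrinking $I$, there is therefore $\nu_0>0$ such that, at every end,
$$\partial_c^i\partial_s^k\big(\pi_cs-e(c)\big)=O(e^{-2\nu_0|s|})\qquad(i,k\ge0). \tag{7}$$
Conversely, $s$ equals $-\nu^{-1}\log|\xi|$ plus a periodic function of that quantity, smooth also in $c$. The ratio $\xi/\sigma$ is smooth and nonzero on $\Gamma$ near $e$. So, as a function of $(c,\sigma)$,
$$\partial_c^ks=O\big(|\log|\sigma||^k\big)\qquad(k\ge1,\ \sigma\to0). \tag{8}$$

### 4.3 Modes that vanish on the wells

**Representation.** Let $j(\xi)=\sum_{n\ge0}(-m\xi)^n/(n!)^2$ and $R(y,z)=\partial_y[j(yz)]$. The function $j(yz)$ is the Riemann function of (5). For bounded $F,G$, differentiation shows that
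$$\phi=F(y)+G(z)+\int_0^yR(y-\tilde y,z)F(\tilde y)\,d\tilde y+\int_0^zR(z-\tilde z,y)G(\tilde z)\,d\tilde z \tag{9}$$
solves (5), as a distribution, on the $(y,z)$-rectangle circumscribed about $\Omega$.

Let $\mathcal X^k$ consist of the pairs $(f,g)$ of functions on $X$, with $k$ bounded continuous derivatives, such that $f\circ\gamma_+=f$ and $g\circ\gamma_-=g$. Such a pair defines $F,G$ by $f=F\circ y$ and $g=G\circ z$. Let $p_0,q_0\in X$ be the minimum points of $y,z$. They are fixed points of $\gamma_+,\gamma_-$, so they do not depend on $c$.

The value of (9) at $(y(p),z(q))$ is
$$\Phi(p,q)=f(p)+g(q)+V_c(p,q),$$
$$V_c(p,q)=\int_{p_0}^pR(y(p)-y,z(q))\,f\,dy+\int_{q_0}^qR(z(q)-z,y(p))\,g\,dz .$$
The integrals run along $\Gamma$. A full circuit contributes zero, by the invariance of $f$ and $g$.

Let $Y_0^k$ be the space of $C^k$ functions on $X$ whose derivatives up to order $k$ are $O(e^{-\nu_0|s|})$. Let $n$ be the number of ends of $X$. For each end adjoin a smooth function equal to $1$ near that end and to $0$ near the others. Call the resulting space $Y^k=Y_0^k\oplus\mathbb R^n$.

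The limits of integration in $V_c$ are independent of $c$, and the kernels are smooth. By (7), the map $(f,g)\mapsto V_c(p,p)$ is bounded from $\mathcal X^k$ to $Y^{k+1}$ and is smooth in $c$ in operator norm. Moreover, $V_c(p,p)$ approaches its limit at each end at the faster rate $2\nu_0$. By Arzelà–Ascoli the map is compact into $Y^k$. If one argument of $V_c$ is fixed and the other ranges over a compact arc $A\subset X$, the same statements hold with $C^{k+1}(A)$ and $C^k(A)$.

**Position of the wells.** Take $c=c_0$. For each chosen interior point $x_i$, pick $p_i,q_i\in\Gamma$ with $y(p_i)=y(x_i)$ and $z(q_i)=z(x_i)$. For each chosen boundary point put $p_i=x_i$. We require these points to lie in $X$, to have trivial stabilizers, and to belong to distinct orbits. Each orbit is determined by its own coordinate of the configuration. Given the previous coordinates, only countably many values are excluded. So almost every configuration qualifies.

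By properness, there are small closed arcs $A_i$ about $p_i$, $B_i$ about $q_i$, and one further arc $A_0$, with neighbourhoods all of whose $\mathcal G$-translates are pairwise disjoint. For a boundary point we now also write $q_i=p_i$ and $B_i=A_i$.

Take the arcs and $I$ so small that the rectangles $Q_i=y(A_i)\times z(B_i)$ satisfy $|m|\operatorname{area}(Q_i)<1$. Shrinking $I$ again, their union contains a fixed neighbourhood $O$ of the chosen points for all $c\in I$.

We impose the equations
$$\begin{aligned}
&\Phi(p,p)=0 &&(p\in X),\\
&\Phi(p,q_i)=0 &&(p\in A_i,\ \text{all wells}),\\
&\Phi(p_i,q)=0 &&(q\in B_i,\ \text{interior wells}),\\
&f(p_0)=0,\qquad \textstyle\int_\Omega\beta_j\phi\,dx=0 &&(1\le j\le J).
\end{aligned} \tag{10}$$
By Green's formula, the last functionals are single and iterated integrals of $f$ and $g$ along $\Gamma$ with smooth kernels. By (7), they too are smooth in $c$.

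**Solving (10).** Let $\alpha_k^\pm$ be the alternating product of $k$ involutions in which $\gamma_\pm$ acts first. For $h\in Y_0^r$ put
$$f=\tfrac12\sum_{k\ge0}(-1)^k\big(h\circ\alpha_k^-+h\circ\alpha_{k+1}^+\big),\qquad 
g=\tfrac12\sum_{k\ge0}(-1)^k\big(h\circ\alpha_k^++h\circ\alpha_{k+1}^-\big).$$
The group acts by isometries, and the sum of $e^{-\nu_0|s|}$ over an orbit is uniformly bounded. Hence $(f,g)\in\mathcal X^r$. The sums telescope to $f+g=h$.

For any compactly supported $a$, we may add the *beam*
$$\Big(\sum_{\gamma\in\mathcal G} a\circ\gamma,\ -\sum_{\gamma\in\mathcal G} a\circ\gamma\Big)$$
without changing $f+g$. Use an extension operator bounded on every $C^r$, together with the disjointness of the translates. We can then prescribe $f$ on each well arc $A_i$, and $g$ on each interior $B_i$, independently. Denote these data by $\mathbf a$. Finally, add a combination, with coefficients $\mathbf t\in\mathbb R^N$, of the beams of $N$ independent smooth functions supported in $A_0$.

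This defines an injective linear map $(h,\mathbf a,\mathbf t)\mapsto(f,g)$. It is independent of $c$ and bounded at every order of smoothness.

In these unknowns, the first three lines of (10) are $(h,\mathbf a)$ plus a compact operator. Here $h\in Y_0^0$, whereas the first line takes values in $Y^0$. Thus (10) is a smooth family of Fredholm operators of index $N-n-J-1$. Choose $N=n+J+2$.

The dimension of the kernel is positive and upper semicontinuous. It is constant near a parameter where it is minimal. Replace $I$ by such a subinterval. The kernels then form a smooth vector bundle, and we choose a smooth nowhere zero section.

Equations (10) express $(h,\mathbf a)$ through $V_c$ and constants, and $V_c$ gains a derivative. By induction, $c\mapsto(f_c,g_c)$ is smooth into every $\mathcal X^r$. Let $\phi_c$ be the corresponding function (9). It vanishes on $\Gamma\setminus\Sigma_c$.

**The mode vanishes on $O$.** It is smooth on $Q_i$, and (5) gives
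$$\phi(y,z)-\phi(\bar y,z)-\phi(y,\bar z)+\phi(\bar y,\bar z)=-m\int_{\bar y}^y\!\int_{\bar z}^z\phi .$$
Take $\bar z=z(q_i)$. For an interior well take $\bar y=y(p_i)$. For a boundary well choose $\bar y$ so that $(\bar y,z)$ lies on the arc $A_i$. By (10), the last three terms on the left vanish. Since $|m|\operatorname{area}(Q_i)<1$, it follows that $\phi_c=0$ on $Q_i$.

**The mode is nonzero on $\Omega$.** We use the convex form of Holmgren's theorem [15, Theorem 8.6.8]. Let $U_1\subset U_2$ be open convex sets such that every characteristic line meeting $U_2$ meets $U_1$. Then a distribution solution of a constant-coefficient equation in $U_2$ that vanishes in $U_1$ is zero.

If $\phi_c=0$ on $\Omega$, it therefore vanishes on the circumscribed rectangle. Letting $z\to0$, and then $y\to0$, in (9) gives $F(y)+G(0)=0$ and $F(0)+G(z)=0$. Since $F(0)=f(p_0)=0$, we get $f=g=0$. This contradicts the choice of the section.

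### 4.4 Superposition

For $\eta\in C_c^\infty(I)$ put
$$\psi(t,x)=\int_I\eta(c)\,e^{\lambda(c)t}\phi_c(x)\,dc .$$
We show that $\psi$ is smooth on $\mathbb R\times\bar\Omega$. It suffices to treat the terms of (9) containing $F$.

Near $p_0$ choose a Morse coordinate $\xi$, smooth in $c$, with $y=\xi^2$. The function $f_c$ is smooth and even in $\xi$. By Whitney's theorem on even functions [16], $F_c(y)$ is smooth in $(c,y)$ up to $y=0$. The same applies at the maximum of $y$.

Thus $F_c$ is a smooth function plus finitely many terms $E(c,\sigma)$, one for each chord in (6). Each $E$ is supported near $\sigma=0$ and smooth for $\sigma\ne0$. By (8), $\partial_c^kE=O(|\log|\sigma||^k)$ as $\sigma\to0$. Its contribution to (9) is
$$E(c,\sigma)+\int_{-\infty}^\sigma R(\sigma-\tilde\sigma,z)E(c,\tilde\sigma)\,d\tilde\sigma .$$
This is smooth for $\sigma\neq0$, and all its $(c,z)$-derivatives have bounds locally integrable in $\sigma$.

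Use a partition of unity in $(c,x)$. Near $\sigma=0$, property (6) allows $\sigma$ to replace $c$ as the integration variable. Derivatives in $(t,x)$ then fall only on $c$, $z$ and smooth factors. Dominated convergence proves that $\psi$ is smooth.

By (6), a fixed boundary point belongs to $\Sigma_c$ only for isolated $c$. So $\psi|_\Gamma=0$. The other properties in (a) are inherited from $\phi_c$. If $\psi\equiv0$, uniqueness for the Laplace transform gives $\eta(c)\phi_c=0$ for almost every $c$, so $\eta=0$. This proves (a).

For (b), test (1) with $\psi$ and use (2). The sources contribute nothing. Boundary terms vanish, because $\varphi=0$ on $\Gamma\setminus O$ and $\nabla\psi=0$ on $\Gamma\cap O$. Therefore
$$(\varphi(t),\psi(t))=\int_\Omega\varphi(t)\,\mathcal M\psi(t)\,dx$$
is constant in time, and (4) follows. ∎

### 4.5 Waves in a wedge

For Theorem 2, translate and rescale the principal axes so that $\Omega=\{|x_1|+|x_2|<1\}$. Then $\Omega=W_+\cap W_-$, where
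$$W_\pm=\{|x_2|<1\mp x_1\}$$
is a wedge with tip $(\pm1,0)$. Interchanging the axes replaces $c$ by $1/c$.

Let $c>1$, and regard $x_1$ as the evolution variable. In $W_+$ put $c(1-x_1)\pm x_2=e^{-s\pm\theta}$. The wedge becomes the strip $|\theta|<\frac12\log\frac{c+1}{c-1}$, with the tip at $s=+\infty$. For $\zeta_0\in C_c^\infty(W_+)$, the equation $P_\lambda\zeta=\zeta_0$ becomes
$$\zeta_{ss}-\zeta_{\theta\theta}-4me^{-2s}\zeta=\tilde\zeta_0,$$
with $\tilde\zeta_0$ smooth and compactly supported.

Odd periodic extension in $\theta$ gives forward and backward solutions. They vanish on the walls and extend smoothly across them, away from the tip. Within the wedge they are supported in the forward and backward characteristic cones of $\operatorname{supp}\zeta_0$. They depend continuously on $c$.

Since $e^{-2s}$ is integrable at $+\infty$, Gronwall's inequality bounds their energy there. If $\rho$ is the distance to the tip, this says
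$$\sup_{0<a<1}\int_{W_+\cap\{a<\rho<2a\}}\big(|\nabla\zeta|^2+\rho^{-2}\zeta^2\big)\,dx\le C, \tag{11}$$
locally uniformly in $c$. The same holds in $W_-$.

### 4.6 Proof of Theorem 2(a)

By symmetry, suppose that $\bar\omega$ misses the two upper sides. Choose $0<\delta<1/4$ with $x_2+|x_1|<1-3\delta$ on $\bar\omega$, and let $c\in[1+\delta/2,1+\delta]$. Fix a smooth nonzero $\zeta_0\ge0$ supported in the disc of radius $\delta/10$ about $(0,1-\delta)$.

Let $\zeta^+$ be the forward solution in $W_+$, and $\zeta^-$ the backward solution in $W_-$. The part of $\operatorname{supp}\zeta^\pm$ in $\{\pm x_1\le0\}$ is compact in $\Omega$. Both supports lie in $\{x_2+|x_1|\ge1-3\delta\}$. Hence
$$\phi_\lambda=\zeta^+-\zeta^-$$
solves $P_\lambda\phi_\lambda=0$ in $\Omega$, vanishes on $\Gamma$ away from the tips, and vanishes on $\omega$.

It is nonzero. Otherwise $\zeta^+$ would have compact support in $\Omega$. Since $K-\lambda L$ is indefinite, there is a real $\xi$ with $P_\lambda e^{\xi\cdot x}=0$, and we would obtain $\int\zeta_0e^{\xi\cdot x}dx=0$, which is impossible.

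The modes need not have finite energy, but their averages do. Let $\rho$ now be the distance to the nearer tip. Take a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and for small $\varepsilon$ put
$$v_\varepsilon=\chi\big(\varepsilon\log(1/\rho)\big)\,\phi_\lambda\in\mathcal H .$$
It occupies $O(1/\varepsilon)$ dyadic shells, and
$$|P_\lambda v_\varepsilon|\le C\varepsilon\rho^{-1}\big(|\nabla\phi_\lambda|+\rho^{-1}|\phi_\lambda|\big).$$
From (11) and Hardy's inequality $\|v/\rho\|_{L^2}\le C\|v\|$ on $\mathcal H$, we obtain
$$\|v_\varepsilon\|^2\le C/\varepsilon,\qquad \|(\mathcal B-\lambda)v_\varepsilon\|^2=\|P_\lambda v_\varepsilon\|_{\mathcal H^*}^2\le C\varepsilon .$$

Let $\zeta\in C_c^\infty(\Omega)$ and $Z=\mathcal M^{-1}\zeta$. For small $\varepsilon$, in the complexification of $\mathcal H$,
$$\Big|\int_\Omega\zeta\phi_\lambda\Big|^2=|(Z,v_\varepsilon)|^2
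\le\|(\mathcal B-\lambda-i\varepsilon)^{-1}Z\|^2\,\|(\mathcal B-\lambda+i\varepsilon)v_\varepsilon\|^2
\le C\varepsilon\|(\mathcal B-\lambda-i\varepsilon)^{-1}Z\|^2 .$$
By the spectral theorem, the integral of the right side over $\lambda\in\mathbb R$ is $C\pi\|Z\|^2=C\pi\|\zeta\|_{\mathcal H^*}^2$.

By duality, $f_\eta=\int\eta(\lambda)\phi_\lambda\,d\lambda$ belongs to $\mathcal H$ for every $\eta\in L^2$ of our parameter interval. The mode equation gives $\mathcal Bf_\eta=f_{\lambda\eta}$, so $f_\eta\in\mathcal N$. If $f_\eta=0$, all moments of $\eta\phi_\lambda$ vanish, and hence $\eta=0$. Thus $\dim\mathcal N=\infty$. ∎

### 4.7 Proof of Theorem 2(b)

A set that does not meet two opposite sides misses two adjacent sides. So necessity follows from (a).

For sufficiency, let $f\in\mathcal N$ have spectral measure $\mu$. Extension by zero from $\mathcal H$ to $H^{-1}(\mathbb R^2)$ is Hilbert–Schmidt. Hence there is $\phi\in L^2(\mu;H^{-1}(\mathbb R^2))$ with
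$$g(\mathcal B)f=\int g(\lambda)\phi_\lambda\,d\mu(\lambda) \tag{12}$$
for all bounded Borel $g$. Varying $g$, and using countable dense families of test functions, gives two facts for $\mu$-almost every $\lambda$.

- If all $g(\mathcal B)f$ vanish on an open set, so does $\phi_\lambda$.
- Suppose $(\mathcal Bh,\zeta)=\int K\nabla h\cdot\nabla\zeta$ for all $h=g(\mathcal B)f$ and all $\zeta$ in some subset of $C_c^\infty(\mathbb R^2)$. Then $\langle\phi_\lambda,P_\lambda\zeta\rangle=0$ on that subset. In particular, this holds for the test functions vanishing on $\Gamma$.

Spectral projections preserve $\mathcal N$, so we can treat the parts of the spectrum separately.

**Elliptic values.** Outside the closed interval between $r_1$ and $r_2$, the mode $\phi_\lambda$ is analytic in $\Omega$ and zero on $\omega$. This part of $f$ vanishes.

**Three special values.** The part of $f$ at a single value is an eigenfunction in $\mathcal H$. At $\lambda=r_1$ or $r_2$, it solves a fixed second-order ODE with zero end values on almost every chord parallel to one axis. Only finitely many chord lengths permit a nonzero solution, so it is zero.

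At $c=1$, the domain is a square in $(y,z)$. The $H^1$ function $f+m\int_0^y\int_0^zf$ has the form $F(y)+G(z)$ and has zero trace on $y=0$ and $z=0$. It is therefore zero, and the Volterra equation gives $f=0$.

**Hyperbolic values.** By symmetry assume that $\mu$ is carried by $\{c>1\}$. The set $O$ contains a simple polygonal arc that crosses $\Omega$ between interior points of two opposite sides. This arc separates the tips $(\pm1,0)$.

Elements of $\mathcal N$ vanish near the arc. So multiplication by the indicator of either part of $\Omega$ preserves $\mathcal N$ and commutes there with $\mathcal B$. By reflection, we may assume that all $g(\mathcal B)f$ vanish in a fixed neighbourhood of $(-1,0)$.

Let $\zeta_0\in C_c^\infty(\Omega\cap\{x_1<0\})$. Take its backward solution in $W_-$, and cut it off near the tip, within the region where $\phi_\lambda=0$. Using its odd extension across the walls, we obtain a test function that vanishes on $\Gamma$. It gives $\langle\phi_\lambda,\zeta_0\rangle=0$. By (12), every $h=g(\mathcal B)f$ vanishes on $\{x_1<0\}$.

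The identity $\mathcal M\mathcal Bh=\mathcal Kh$ now holds both in $\Omega$ and in $\{x_1<0\}$. These sets cover $W_+$. By density, the identity may be tested against all of $H_0^1(W_+)$.

For any $\zeta_0\in C_c^\infty(\Omega)$, use its backward solution in $W_+$, cut off in $\{x_1<-1/2\}$. Again $\langle\phi_\lambda,\zeta_0\rangle=0$. Thus $f=0$. ∎

## 5 Modelling considerations

Non-proportionality means that the relaxation rate $K\xi\cdot\xi/L\xi\cdot\xi$ depends on the direction $\xi$. Both theorems apply however weak this dependence is.

**Other terms in the model.** The construction in Theorem 1(a) uses only the smoothness of $m(c)$. Adding a constant absorption term, or a Cattaneo–Vernotte term $\tau\varphi''$, changes only $m$. Constant convection adds terms $\alpha\phi_y+\beta\phi_z$ to (5), which the factor $e^{-\beta y-\alpha z}$ removes. Smooth co-states vanishing on the wells therefore exist for these models too.

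**A layer in three dimensions.** On $\Omega\times(0,1)$, with block-diagonal $K,L$ whose horizontal blocks satisfy Theorem 1, multiply the modes by $\sin\pi x_3$. Again only $m$ changes. The wells may then penetrate the full depth.

**Loads.** The sum in (1) includes radiation terms of the form $\sum_j\beta_j(x)\int_\Omega R_j(t,\tilde x,\varphi,\nabla\varphi)\,d\tilde x$. Finitely many boundary loads with profiles $\alpha_j\in C^\infty(\bar\Omega)$ are handled by including $\mathcal M\alpha_j$ and $\mathcal K\alpha_j$ among the $\beta_j$. The quantity $(\varphi,\psi)$ remains constant, and gives a lower bound in the energy norm.

**Limitations.** Some restriction on the control region is necessary. If $\omega$ contains a collar of $\Gamma$, the modes in (12) are compactly supported solutions of a constant-coefficient equation, so $\mathcal N=\{0\}$. We make no claim about exceptional ovals, which include ellipses, about loads of infinite rank, or about failure of controllability in norms weaker than the energy norm in Theorem 2.

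## 6 Conclusions

For every non-proportional pair of constant conductivities, a generic oval carries smooth co-states that vanish on any finite family of sufficiently small wells in general position. Along these co-states the Hamiltonian is independent of the control, and they yield lower bounds on the final state that no control budget removes. On parallelograms with diagonals along the principal axes, the obstruction in the energy norm disappears for all neighbourhoods of a compact connected set exactly when that set joins two opposite sides.
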